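# A Short Convergence Proof for an Inexact Newton-Type Method for Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Bai and Xu on their inexact Newton-type method for inverse singular value problems. Suppose that the prescribed singular values are positive and distinct and that the Jacobian at a solution is nonsingular. Then the method converges locally to that solution with root-convergence rate at least $\beta$, where $\beta\in(1,2]$ is the exponent in the stopping rule. The proof consists of one determinant expansion and one scalar recursion, and it needs no perturbation theory for singular vectors.

**Keywords.** Inverse singular value problem, inexact Newton method, Cayley transform, root-convergence rate

**AMS subject classifications.** 65F18, 65F15, 15A29

## 1 Introduction

Fix matrices $A_0,A_1,\ldots,A_n\in\mathbb{R}^{m\times n}$ with $m\ge n$, and consider the affine family

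$$A(\mathbf{c}):=A_0+\sum_{j=1}^n c_jA_j,\qquad \mathbf{c}\in\mathbb{R}^n.$$

Let $\boldsymbol{\sigma}(\mathbf{c})\in\mathbb{R}^n$ list the singular values of $A(\mathbf{c})$ in decreasing order. The inverse singular value problem (ISVP) asks for a vector $\mathbf{c}^*$ at which $\boldsymbol{\sigma}(\mathbf{c}^*)$ equals a prescribed vector $\boldsymbol{\sigma}^*=(\sigma_1^*,\ldots,\sigma_n^*)^T$.

Chu [5] gave a Newton-type method for the ISVP by adapting Method III of Friedland, Nocedal, and Overton [8] for inverse eigenvalue problems. Its local convergence was analyzed in [2]. Bai and Xu [3] then allowed the Jacobian equation to be solved inexactly, under a stopping rule with an exponent $\beta\in(1,2]$. Their main result [3, Theorems 4.10 and 4.12] is local convergence with root-convergence rate at least $\beta$, provided that the $\sigma_i^*$ are positive and distinct and the Jacobian at $\mathbf{c}^*$ is nonsingular. Their proof uses seven lemmas and an induction on six quantities. It sums the changes of the approximate singular vectors to keep the Jacobians invertible, and it ends with a Cauchy sequence argument.

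Recent analyses of related methods also work with errors in singular vectors. Fan, Shen, Luo, and Lou [7], following Aishima [1], compare the computed vectors with the nearest exact ones. Yu, Wang, Shen, and Li [11] treat a globalized method and allow multiple and zero singular values, which we do not. They measure progress by the distance from $A(\mathbf{c}^k)$ to the current matrix with the prescribed singular values, and they obtain convergence of order $\beta$. Their analysis draws on a perturbation bound for the Jacobian, an error bound for the singular value decomposition (SVD), and an error bound for the ISVP [11, Lemma 3.4].

In this paper, we prove the theorem of Bai and Xu, under their hypotheses, without comparing any singular vectors. The matrices with the prescribed singular values are the zeros of a polynomial map $\mathbf{g}$ made of determinants. We observe that the "approximate" Jacobian equation of the method is the exact linearization of $\mathbf{g}$ at one of these zeros. Continuity of $\mathbf{g}'$ then keeps the Jacobians invertible, and Taylor's formula gives a recursion $e_{k+1}\le\tau e_k^\beta$ for a single error $e_k$. Besides elementary matrix algebra and calculus, we use only the existence of the SVD and the continuity of singular values.

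Several ingredients are known. Determinant equations were used for inverse eigenvalue problems by Biegler-König [4], see also [8]. There they define an algorithm, while here they appear only in the proof. The residual is handled as in the classical theory of inexact Newton methods [6]. The geometric view of the method is due to Chu [5]. The closest argument to ours is that of Lewis and Wylie [9, Theorem 3.1 and Corollary 3.5], who show by the implicit function theorem that an exact tangent step toward an isolated transversal intersection has second-order error. Their iteration returns to the manifold by a Lipschitz map of the new point alone, so it covers neither inexact steps nor the Cayley update. Our contribution is the reduction of the theorem in [3] to Lemma 3.1 below and a one-step estimate.

Section 2 describes the method, Section 3 contains the proof, and Section 4 closes with some remarks.

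We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathscr{O}(n)$ for the group of $n$-by-$n$ orthogonal matrices. For $X\in\mathbb{R}^{m\times n}$, let $\mathbf{d}(X):=([X]_{11},\ldots,[X]_{nn})^T$. For $\mathbf{x}\in\mathbb{R}^n$, let $\mathrm{diag}(\mathbf{x})$ be the $m$-by-$n$ diagonal matrix with diagonal $\mathbf{x}$. We put $\Sigma_*:=\mathrm{diag}(\boldsymbol{\sigma}^*)$.

## 2 The Inexact Newton-type Method

In this section, we restate Algorithm II of [3] in our notation and record two identities. Assume that $\sigma_1^*>\cdots>\sigma_n^*>0$, and fix $\beta\in(1,2]$.

If $H$ is skew-symmetric, then $\|(I-\frac12H)\mathbf{x}\|\ge\|\mathbf{x}\|$ for all $\mathbf{x}$. Hence the Cayley transform

$$\Phi(H):=\big(I+\tfrac12H\big)\big(I-\tfrac12H\big)^{-1}$$

is defined. It is orthogonal, and

$$\Phi(H)=I+H+\tfrac12H^2\big(I-\tfrac12H\big)^{-1}=I+H+O(\|H\|^2). \tag{1}$$

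**Algorithm (Bai and Xu [3])**

1. *Given $\mathbf{c}^0$, take any SVD $A(\mathbf{c}^0)=U_0\,\mathrm{diag}(\boldsymbol{\sigma}(\mathbf{c}^0))\,V_0^T$ with $U_0\in\mathscr{O}(m)$ and $V_0\in\mathscr{O}(n)$.*

2. *For $k=0,1,2,\ldots$:*

   (a) *Let $J_k$ be the matrix with columns $\mathbf{d}(U_k^TA_jV_k)$, $1\le j\le n$. Put $\mathbf{a}^k=\mathbf{d}(U_k^TA_0V_k)$ and $\boldsymbol{\sigma}^k=\mathbf{d}(U_k^TA(\mathbf{c}^k)V_k)$.*

   (b) *Take any $\mathbf{c}^{k+1}$ whose residual $\mathbf{r}^k:=J_k\mathbf{c}^{k+1}+\mathbf{a}^k-\boldsymbol{\sigma}^*$ satisfies*

   $$\|\mathbf{r}^k\|\le\frac{\|\boldsymbol{\sigma}^k-\boldsymbol{\sigma}^*\|^\beta}{\|\boldsymbol{\sigma}^*\|^\beta}. \tag{2}$$

   (c) *Put $W_k=U_k^TA(\mathbf{c}^{k+1})V_k$. Define skew-symmetric matrices $H_k\in\mathbb{R}^{m\times m}$ and $K_k\in\mathbb{R}^{n\times n}$ as follows. For $1\le i\ne j\le n$,*

   $$[H_k]_{ij}=\frac{\sigma_i^*[W_k]_{ji}+\sigma_j^*[W_k]_{ij}}{(\sigma_j^*)^2-(\sigma_i^*)^2},\qquad [K_k]_{ij}=\frac{\sigma_i^*[W_k]_{ij}+\sigma_j^*[W_k]_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2}.$$

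   *For $j\le n<i$, set $[H_k]_{ij}=-[H_k]_{ji}=[W_k]_{ij}/\sigma_j^*$. All other entries are zero.*

   (d) *Put $U_{k+1}=U_k\Phi(H_k)$ and $V_{k+1}=V_k\Phi(K_k)$.*

All $U_k$ and $V_k$ are orthogonal, and $\mathbf{r}^k=\mathbf{d}(W_k)-\boldsymbol{\sigma}^*$. Step (c) is designed so that

$$\Sigma_*+H_k\Sigma_*-\Sigma_*K_k=W_k-\mathrm{diag}(\mathbf{r}^k). \tag{3}$$

Indeed, both sides have diagonal $\boldsymbol{\sigma}^*$. For $i\ne j$, the $(i,j)$ entry on the left is $\sigma_j^*[H_k]_{ij}-\sigma_i^*[K_k]_{ij}=[W_k]_{ij}$ if $i\le n$, and $\sigma_j^*[H_k]_{ij}=[W_k]_{ij}$ if $i>n$.

## 3 Convergence Analysis

Let $\mathbf{c}^*$ solve the ISVP, and take an SVD

$$Y_*:=A(\mathbf{c}^*)=U_*\Sigma_*V_*^T.$$

As in [3, Equation (22)], the Jacobian $J(\mathbf{c}^*)$ is the matrix with columns $\mathbf{d}(U_*^TA_jV_*)$, $1\le j\le n$. We measure the error at the $k$th step by

$$e_k:=\|\mathbf{c}^k-\mathbf{c}^*\|+\|Y_k-Y_*\|,\qquad\text{where } Y_k:=U_k\Sigma_*V_k^T.$$

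### 3.1 A Preliminary Lemma

The following lemma identifies the map $X\mapsto\mathbf{d}(U_k^TXV_k)$ in Step (a) as the derivative at $Y_k$ of a fixed polynomial map.

**Lemma 3.1** *Let $\sigma_1^*>\cdots>\sigma_n^*>0$. There is a polynomial map $\mathbf{g}:\mathbb{R}^{m\times n}\to\mathbb{R}^n$ such that, whenever $Y=U\Sigma_*V^T$ with $U\in\mathscr{O}(m)$ and $V\in\mathscr{O}(n)$,*

$$\mathbf{g}(Y)=\mathbf{0}\qquad\text{and}\qquad \mathbf{g}'(Y)X=\mathbf{d}(U^TXV)\quad\text{for all }X\in\mathbb{R}^{m\times n}.$$

**Proof:** For $1\le i\le n$, define

$$g_i(X):=\frac{1}{\kappa_i}\det\big(X^TX-(\sigma_i^*)^2I\big),\qquad \kappa_i:=2\sigma_i^*\prod_{j\ne i}\big((\sigma_j^*)^2-(\sigma_i^*)^2\big)\ne0.$$

As $E\to0$, the matrix $(\Sigma_*+E)^T(\Sigma_*+E)-(\sigma_i^*)^2I$ has off-diagonal entries $O(\|E\|)$, and its $j$th diagonal entry is

$$(\sigma_j^*)^2-(\sigma_i^*)^2+2\sigma_j^*[E]_{jj}+O(\|E\|^2).$$

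The product of the diagonal entries is therefore $\kappa_i[E]_{ii}+O(\|E\|^2)$. Every other term of the determinant contains at least two off-diagonal entries. Thus $\mathbf{g}(\Sigma_*+E)=\mathbf{d}(E)+O(\|E\|^2)$. Since $\mathbf{g}$ is unchanged when its argument is multiplied on either side by an orthogonal matrix,

$$\mathbf{g}(Y+X)=\mathbf{g}(\Sigma_*+U^TXV)=\mathbf{d}(U^TXV)+O(\|X\|^2)\quad\text{as }X\to0.$$

This gives both assertions. □

### 3.2 R-Convergence Rate

We use the notion of root-convergence from [10, Chapter 9].

**Definition 3.2** *For a sequence $\mathbf{x}^k\to\mathbf{x}^*$, put $R_1=\limsup_k\|\mathbf{x}^k-\mathbf{x}^*\|^{1/k}$ and, for $p>1$, $R_p=\limsup_k\|\mathbf{x}^k-\mathbf{x}^*\|^{1/p^k}$. The root-convergence rate of the sequence is $\inf\{p\ge1: R_p=1\}$, with $\inf\emptyset=\infty$.*

In particular, if $\|\mathbf{x}^k-\mathbf{x}^*\|=O(2^{-\beta^k})$, then $R_p\le\frac12$ for $1\le p\le\beta$, and the rate is at least $\beta$. We now prove the main theorem, which contains [3, Theorems 4.10 and 4.12].

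**Theorem 3.3** *Suppose that $\sigma_1^*>\cdots>\sigma_n^*>0$, that $\mathbf{c}^*$ is a solution of the ISVP with $J(\mathbf{c}^*)$ nonsingular, and that $\beta\in(1,2]$. Then there is an $\epsilon>0$ with the following property. If $\|\mathbf{c}^0-\mathbf{c}^*\|\le\epsilon$, then for all choices allowed in the algorithm, every $J_k$ is nonsingular, so that Step (b) can be carried out, and*

$$\|\mathbf{c}^k-\mathbf{c}^*\|\le e_k\le 2^{-\beta^k},\qquad k=0,1,2,\ldots.$$

*Hence $\{\mathbf{c}^k\}$ converges to $\mathbf{c}^*$ with root-convergence rate at least $\beta$.*

**Proof:** By Lemma 3.1, the $j$th columns of $J_k$ and $J(\mathbf{c}^*)$ are $\mathbf{g}'(Y_k)A_j$ and $\mathbf{g}'(Y_*)A_j$. Since $\mathbf{g}'$ is continuous, there is a $\delta\in(0,1]$ such that $e_k\le\delta$ implies that $J_k$ is nonsingular and $\|J_k^{-1}\|\le2\|J(\mathbf{c}^*)^{-1}\|$.

Consider a step with $e_k\le\delta$, so that $e_k^2\le e_k^\beta\le e_k$. The constants in $O(\cdot)$ below depend only on $A_0,\ldots,A_n$, $\boldsymbol{\sigma}^*$, $\mathbf{c}^*$, and $\beta$. By Step (a) and (2),

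$$\boldsymbol{\sigma}^k-\boldsymbol{\sigma}^*=\mathbf{d}\big(U_k^T(A(\mathbf{c}^k)-Y_k)V_k\big)=O(e_k),\qquad \mathbf{r}^k=O(e_k^\beta). \tag{4}$$

We first estimate $\mathbf{c}^{k+1}$. Lemma 3.1 and Taylor's formula on the unit ball about $Y_*$ give

$$\begin{aligned}
\mathbf{r}^k&=\mathbf{d}(W_k)-\boldsymbol{\sigma}^*=\mathbf{g}'(Y_k)\big(A(\mathbf{c}^{k+1})-Y_k\big),\\
\mathbf{0}&=\mathbf{g}(Y_*)-\mathbf{g}(Y_k)=\mathbf{g}'(Y_k)\big(A(\mathbf{c}^*)-Y_k\big)+O(e_k^2).
\end{aligned}$$

Subtracting, we get $\mathbf{r}^k=J_k(\mathbf{c}^{k+1}-\mathbf{c}^*)+O(e_k^2)$. By (4) and the bound on $J_k^{-1}$,

$$\mathbf{c}^{k+1}-\mathbf{c}^*=O(e_k^\beta). \tag{5}$$

Next, we estimate $Y_{k+1}$. By (5),

$$W_k-\Sigma_*=U_k^T\big(A(\mathbf{c}^{k+1})-Y_k\big)V_k=O(e_k).$$

The matrices $H_k$ and $K_k$ are fixed linear functions of the off-diagonal entries of $W_k$, so they are also $O(e_k)$. Using (1), then (3) and (4), and then (5), we obtain

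$$\begin{aligned}
Y_{k+1}&=U_k\Phi(H_k)\Sigma_*\Phi(K_k)^TV_k^T\\
&=U_k(\Sigma_*+H_k\Sigma_*-\Sigma_*K_k)V_k^T+O(e_k^2)\\
&=A(\mathbf{c}^{k+1})+O(e_k^\beta)\\
&=Y_*+O(e_k^\beta).
\end{aligned}$$

Together with (5), this shows that $e_{k+1}\le\tau e_k^\beta$ for a constant $\tau$. Decrease $\delta$ so that $\tau\delta^{\beta-1}\le1$. Then

$$e_k\le\delta\quad\Longrightarrow\quad e_{k+1}/\delta\le(e_k/\delta)^\beta. \tag{6}$$

Finally, Step 1 gives $\|Y_0-A(\mathbf{c}^0)\|=\|\boldsymbol{\sigma}(\mathbf{c}^0)-\boldsymbol{\sigma}^*\|$ for every choice of the SVD. Therefore

$$e_0\le\|\mathbf{c}^0-\mathbf{c}^*\|+\|A(\mathbf{c}^0)-A(\mathbf{c}^*)\|+\|\boldsymbol{\sigma}(\mathbf{c}^0)-\boldsymbol{\sigma}^*\|.$$

The right-hand side is continuous in $\mathbf{c}^0$ and vanishes at $\mathbf{c}^*$. Choose $\epsilon>0$ so that it is at most $\delta/2$ when $\|\mathbf{c}^0-\mathbf{c}^*\|\le\epsilon$. By (6) and induction, $e_k\le\delta\,2^{-\beta^k}$ for all $k$. □

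The same estimates give the convergence of the auxiliary sequences, which is stated in [3, Remark 4.13].

**Corollary 3.4** *Under the hypotheses of Theorem 3.3, let $\|\mathbf{c}^0-\mathbf{c}^*\|\le\epsilon$. Then $\boldsymbol{\sigma}^k\to\boldsymbol{\sigma}^*$, $U_k\to U_\dagger$, and $V_k\to V_\dagger$, each with root-convergence rate at least $\beta$, where $U_\dagger\Sigma_*V_\dagger^T$ is an SVD of $A(\mathbf{c}^*)$.*

**Proof:** The claim for $\boldsymbol{\sigma}^k$ follows from (4). Since $H_k$ and $K_k$ are $O(e_k)$, so are $U_{k+1}-U_k$ and $V_{k+1}-V_k$, by (1). By (6) and $e_k\le\delta/2$, we have $e_{k+1}\le2^{1-\beta}e_k$, whence $\sum_{j\ge k}e_j=O(e_k)$. Thus $U_k$ and $V_k$ converge to orthogonal matrices $U_\dagger$ and $V_\dagger$ with errors $O(2^{-\beta^k})$, and $U_\dagger\Sigma_*V_\dagger^T=\lim Y_k=A(\mathbf{c}^*)$. □

**Remark 3.5** *In [3, Remark 4.11], the limit of $\{\mathbf{c}^k\}$ is allowed to differ from $\mathbf{c}^*$. By Theorem 3.3, the two coincide when $\epsilon$ is small enough.*

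**Remark 3.6** *The rate $\beta$ cannot be improved in general. Take $m=n=1$, $A(c)=c$, and $\sigma^*=c^*=1$. For any $t\in(0,1)$, the iterates $c^k=1+t^{\beta^k}$, with $U_k=V_k=1$, satisfy (2) with equality. Their root-convergence rate is exactly $\beta$.*

## 4 Concluding Remarks

We have reproved the local convergence theorem of Bai and Xu under its original assumptions: positive and distinct singular values and a nonsingular Jacobian at the solution. The saving comes from Lemma 3.1, which is used twice. First, it shows that $J_k$ is a continuous function of the product $Y_k=U_k\Sigma_*V_k^T$. This removes the perturbation bounds for singular vectors, the choice of their signs, and the bound on the accumulated changes of $U_k$ and $V_k$. Second, it compares $\mathbf{c}^{k+1}$ directly with $\mathbf{c}^*$, so that convergence, the limit, and the rate all follow from (6).

The constants $\kappa_i$ are all nonzero exactly when the prescribed singular values are positive and distinct. Multiple or zero singular values require a modified algorithm, as in [11], and are not covered by this proof.
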